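# A short proof of the dimensionality reduction principle under φ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yatracos (2004) obtained $L_1$-rates for a minimum distance estimate of a smooth additive or multiplicative regression-type function with a bounded number of components. The observations are stationary and φ-mixing with summable coefficients, and the design density is bounded away from zero and infinity. The conditional density has a known form, and its $L_1$-distances are comparable to distances between parameter values. We give a short proof under the same assumptions. The error is bounded by an approximation term and a single maximum of centered averages, and this maximum is controlled by an elementary induction. One inequality, valid for every sample size, then gives the rates in probability, in risk and almost surely.

*Key words and phrases:* Additive and multiplicative models, dimensionality reduction, Kolmogorov's entropy, minimum distance estimation, φ-mixing, projection pursuit, rates of convergence.

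## 1. Introduction

A $q$-smooth regression function of $d$ variables can be estimated at the rate $n^{-q/(2q+d)}$, and in general no faster (Stone (1982)). Stone (1985) proposed that $d$ may be replaced by $r$ when the function is built from components of at most $r$ variables. For independent observations, this *dimensionality reduction principle* was established in various models by Stone (1985, 1986, 1994), Chen (1991) and Nicoleris and Yatracos (1997).

Minimum distance estimates for φ-mixing observations were studied by Roussas and Yatracos (1996). Yatracos (2004), hereafter Y04, extended the principle to this setting, for additive and multiplicative models with summable mixing coefficients. The main result is Proposition 4.2 of Y04, and its Corollaries 4.1 and 4.2 give the explicit rates. That proof, the only one we know, has two probabilistic stages. A six-part proposition first replaces the $L_1$-distance by its empirical version, and the responses are then treated conditionally on the design. Both stages use a quoted exponential inequality with a block length and a restricted range of validity, so several constants must be tuned against each other.

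In this work the result is proved for the same estimate in one stage, without blocks, empirical distances or conditioning on the design. The argument consists of the first two proofs in the Appendix and uses no result of Y04. To obtain explicit rates we quote only the classical entropy bound for smooth functions.

The ideas have the following sources. The comparison of candidates on finitely many sets is due to Yatracos (1985), and we use it in the form given by Devroye and Lugosi (2001, Chapter 6). The closest work is Li, Neykov and Balakrishnan (2021, Theorem 6.1), where conditional densities are selected from independent data by comparing the corresponding joint laws. Hoeffding-type inequalities under summable φ-mixing are known; see Rio (2017, Chapter 2), from which we take the device of telescoping inside a covariance. Our contribution is the simplification that results from applying this device directly to the exponential, and to design and response together.

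## 2. Motivation, the models, two tools

We observe pairs $W_i=(X_i,Y_i)$, $i=1,\dots,n$, in $\mathcal X\times R$, where $\mathcal X=[0,1]^d$. Each $X_i$ has density $g$, and given $X_i=x$ the response $Y_i$ has density $f(y\mid x,\theta(x))$. The parameter $\theta(x)$ need not be a mean.

Every average in the minimum distance criterion is an average of a fixed bounded function of $W_i$. Its expectation is a difference of two probabilities for the pair $(X,Y)$. The design therefore needs no separate treatment.

Write $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. Let $\Theta_{q,m}$ consist of the functions on $[0,1]^m$, with values in a fixed compact set, whose partial derivatives of order $p$ are $\alpha$-Hölder with a fixed constant $H$. The parameter space $\Theta$ is one of the following.

*The additive model.*
$$\theta(x)=\sum_{j=1}^{K_1}u_j(b_j^Tx)+\sum_{j=1}^{K_2}\psi_j(x_{I_j}).$$

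*The multiplicative model.*
$$\theta(x)=\prod_{j=1}^{K_1}u_j(b_j^Tx)\prod_{j=1}^{K_2}\psi_j(x_{I_j}).$$

The $b_j$ are unit vectors. The $u_j$ belong to $\Theta_{q,1}$, with the domain taken to be $[-\sqrt d,\sqrt d]$ so that it contains $b_j^Tx$. The vector $x_{I_j}$ consists of $r_j$ coordinates of $x$, and $\psi_j\in\Theta_{q,r_j}$. The numbers $K_1,K_2$ may be unknown, but have known bounds $D_1,D_2$. The model dimension $r$ is the largest permitted $r_j$, and $r=1$ when there are no interactions $\psi_j$.

For functions, $\|\cdot\|$ is the $L_1(dx)$-norm and $\|\cdot\|_\infty$ is the sup-norm. For probability measures, $\|P-P'\|=2\sup_A|P(A)-P'(A)|$ is the $L_1$-distance of their densities. The supremum is attained on the set where the first density exceeds the second. The partial derivative with multi-index $s$ is $u^{(s)}$, and its order is $[s]$.

**DEFINITION 2.1.** Let $\mathcal F_i=\sigma(W_1,\dots,W_i)$. The φ-mixing coefficients are
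$$\phi(k)=\sup\{|P(B'\mid B)-P(B')|:\ i\ge1,\ B\in\mathcal F_i,\ P(B)>0,\ B'\in\sigma(W_j,\,j\ge i+k)\}.$$
Put $\phi^*=\sum_{k\ge1}\phi(k)$ and $L=1+4\phi^*$.

Dependence enters only through the first tool.

**PROPOSITION 2.1.** *Suppose $\phi^*<\infty$. Let $Z_i$ be a function of $W_i$, with $EZ_i=0$ and $|Z_i|\le1$. Then, for all $n\ge1$ and $z>0$,*
$$P(Z_1+\dots+Z_n>nz)\le e^{-nz^2/(4L)}.$$

The second tool is a standard interpolation inequality (compare Yatracos (1989)). It is not needed for the main result. It serves for the entropy bound and for the derivatives.

**PROPOSITION 2.2.** *Let $u$ be a function on $[0,1]^m$ whose derivatives of order $p$ are $\alpha$-Hölder with constant $H$. If $0\le[s]\le p$ and $1/\eta$ is a positive integer, then*
$$\|u^{(s)}\|\le C\eta^{-[s]}(H\eta^q+\|u\|),\qquad \|u^{(s)}\|_\infty\le C(H+\|u\|),$$
*where $C$ depends only on $m$ and $q$.*

## 3. The estimate, the assumptions, the discretization

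Let $G\subset R$ contain the values of all members of $\Theta$. All functions are taken to be measurable. Let $\Theta^n=\{\theta_1,\dots,\theta_N\}$, $N\ge2$, be a nonrandom collection of $G$-valued functions on $\mathcal X$. Denote by $\mathcal A$ the family of sets
$$A_{km}=\{(x,y):f(y\mid x,\theta_k(x))>f(y\mid x,\theta_m(x))\},\qquad 1\le k<m\le N.$$
For $A\in\mathcal A$ and $1\le j\le N$, put
$$h_{j,A}(x,y)=I_A(x,y)-\int I_A(x,y')f(y'\mid x,\theta_j(x))\,dy'.$$

**DEFINITION 3.1.** The minimum distance estimate is $\hat\theta_n=\theta_{\hat\jmath}$, where $\hat\jmath$ is the first index minimizing
$$\hat D(j)=\max_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^n h_{j,A}(W_i)\Big|.$$

The section of $A_{km}$ at $X_i$ is the set $A_{k,m,i}$ of Y04, so this is the estimate defined there. The assumptions are also those of Y04.

(A1) The sequence $\{W_i\}$ is stationary and $\phi^*<\infty$.

(A2) There are $c_1,c_2>0$ such that, for all $x\in\mathcal X$ and $v,v'\in G$,
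$$c_1|v-v'|\le\int|f(y\mid x,v)-f(y\mid x,v')|\,dy\le c_2|v-v'|.$$

(A3) The function $f$ is known.

(A4) There are constants $g_0,g_1$ with $0<g_0\le g\le g_1<\infty$ on $\mathcal X$.

From now on, $C$ denotes a constant that depends only on the constants in the model, the assumptions and the discretization, and not on $n$ or $\theta$. The bounds below are thus uniform over all processes satisfying (A1)–(A4) with the same constants.

For explicit rates we need a discretization of the right size. Put
$$\rho_n=n^{-q/(2q+r)}.$$

**PROPOSITION 3.1.** *In either model there is a set $\Theta^n\subset\Theta$, with $N$ elements, such that*
$$\sup_{\theta\in\Theta}\min_j\|\theta_j-\theta\|_\infty\le C\rho_n,\qquad \log N\le Cn\rho_n^2.\tag{3.1}$$
*Moreover, the derivatives of order $p$ of the members of $\Theta$ are $\alpha$-Hölder with a common constant.*

The construction is that of Nicoleris and Yatracos (1997) and Y04, where the directions $b_j$ are discretized with mesh $n^{-1/2}$. We use a finer mesh in the single case $r=1$, $q<1/2$. There an error $n^{-1/2}$ in a direction can produce an error of order $n^{-q/2}$ in $\theta$, which exceeds $\rho_n$.

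## 4. Rates of convergence

The main inequality holds for any finite set of candidates and does not require $\theta\in\Theta$.

**PROPOSITION 4.1.** *Assume (A1)–(A4), and let $\theta,\theta_1,\dots,\theta_N$ be $G$-valued. For every $n\ge1$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$\|\hat\theta_n-\theta\|\le\frac{3c_2g_1}{c_1g_0}\min_j\|\theta_j-\theta\|+\frac{16}{c_1g_0}\left(\frac{L(3\log N+t)}{n}\right)^{1/2}.\tag{4.1}$$
*The risk $E\|\hat\theta_n-\theta\|$ is at most the right side of (4.1) with $t=1$.*

**COROLLARY 4.1.** *Assume (A1)–(A4), and let $\theta$ follow either model. Suppose every member of $\Theta$ is within sup-distance $Ca_n$ of $\Theta^n$, and put*
$$\delta_n=a_n+\left(\frac{\log N}{n}\right)^{1/2}.$$
*Then, uniformly in $\theta\in\Theta$,*
$$E\|\hat\theta_n-\theta\|\le C\delta_n,\qquad P(\|\hat\theta_n-\theta\|>C\delta_n)\le 1/N,$$
*and*
$$\lim_{K\to\infty}\ \sup_n\ \sup_{\theta\in\Theta}P(\|\hat\theta_n-\theta\|>K\delta_n)=0.$$

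This contains Proposition 4.2 of Y04, whose rate is
$$\delta_n+\left(\frac{\log[1+2e^{1/2}\phi(\nu)]}{\nu}\right)^{1/2},$$
with a block length $\nu$ of order $(n/\log N)^{1/2}$. Omitting the last term simplifies the statement but does not change the order. Indeed, $\phi$ is nonincreasing and summable, so that term is $o(1/\nu)$ as $\nu\to\infty$.

If $\theta$ is $G$-valued and only within distance $\epsilon$ of $\Theta$, then (4.1) adds $C\epsilon$ to the error, as in the remark following that proposition.

**COROLLARY 4.2.** *Assume (A1)–(A4), let $\theta$ follow either model, and let $\Theta^n\subset\Theta$ satisfy (3.1). Then, for $0\le[s]\le p$ and uniformly in $\theta\in\Theta$,*
$$E\|\hat\theta_n^{(s)}-\theta^{(s)}\|\le Cn^{-(q-[s])/(2q+r)},$$
$$P\left(\|\hat\theta_n^{(s)}-\theta^{(s)}\|>Cn^{-(q-[s])/(2q+r)}\right)\le\exp\left(-n^{r/(2q+r)}\right).$$
*Consequently, almost surely, $\|\hat\theta_n^{(s)}-\theta^{(s)}\|\le Cn^{-(q-[s])/(2q+r)}$ for all large $n$.*

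These are the rates in Corollaries 4.1 and 4.2 of Y04. For $\theta$ itself the rate is $n^{-q/(2q+r)}$ with interactions and $n^{-q/(2q+1)}$ without them.

Those corollaries also assume (A5): the Kullback information between $f(\cdot\mid x,v)$ and $f(\cdot\mid x,v')$ is at most a constant times $(v-v')^2$. Its only role is to identify $\rho_n$ as the optimal rate for independent observations, through the known lower bound of that order (Yatracos (1988), Nicoleris and Yatracos (1997)). As in Y04, this identification is quoted. No upper bound depends on it.

## 5. Concluding remarks

The proof uses the model only through the law of a single pair $W_i$. Nothing is required of the law of the responses given the whole design. This matters for autoregressions, where $X_{i+1}=Y_i$ and the design determines every response but the last.

Other forms of dependence need only a substitute for Proposition 2.1. Suppose that, in place of φ-mixing, the stationary sequence has strong mixing coefficients at most $e^{-ck}$ at lag $k$, for some $c>0$. Theorem 1 of Merlevède, Peligrad and Rio (2009) gives, for $Z_i$ as in Proposition 2.1, $n\ge4$ and some $c'>0$ depending only on $c$,
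$$P(|Z_1+\dots+Z_n|>nz)\le2\exp\left(-\frac{c'nz^2}{1+z\log n\,\log\log n}\right).$$
Take $z=K\rho_n$ with $K$ a large constant, and note that $\rho_n\log n\,\log\log n$ is bounded. Under (3.1), the union bound in the proof of Proposition 4.1 shows that the maximum $\Delta$ defined there exceeds $2K\rho_n$ with probability at most $e^{-n\rho_n^2}$. Since $\Delta\le2$, also $E\Delta\le C\rho_n$. Inequality (A.1) below is deterministic, so Corollary 4.2 remains true for $n\ge4$. For geometric strong mixing, this confirms the expectation expressed at the end of Y04.

## Appendix

The first two proofs establish the main inequality. The others specialize it to the models.

**PROOF OF PROPOSITION 2.1.** Let $i<k$, and let $B\in\mathcal F_i$ have positive probability. The law of $Z_k$ given $B$ is within $L_1$-distance $2\phi(k-i)$ of its unconditional law, so $|E(Z_k\mid B)|\le2\phi(k-i)$. Since $B$ is arbitrary,
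$$|E(Z_k\mid\mathcal F_i)|\le2\phi(k-i)\quad\text{a.s.}$$

Fix $0<\lambda\le1$. Put $T_0=1$, $T_k=e^{\lambda(Z_1+\dots+Z_k)}$ and $M_k=\max_{0\le i\le k}ET_i$. For $|v|\le1$ we have $e^v\le1+v+v^2$ and $|e^v-1|\le2|v|$. Hence
$$T_k\le(1+\lambda^2)T_{k-1}+\lambda Z_kT_{k-1},\qquad |T_i-T_{i-1}|\le2\lambda T_{i-1}.$$
Write $T_{k-1}=1+\sum_{i=1}^{k-1}(T_i-T_{i-1})$ and use $EZ_k=0$:
$$E(Z_kT_{k-1})=\sum_{i=1}^{k-1}E\big[(T_i-T_{i-1})E(Z_k\mid\mathcal F_i)\big]\le4\lambda\phi^*M_{k-1}.$$
Thus $M_k\le(1+L\lambda^2)M_{k-1}$, and by induction $ET_n\le e^{nL\lambda^2}$. For $z\le1$, apply Markov's inequality with $\lambda=z/(2L)$. For $z>1$, the probability to be bounded is zero. ∎

**PROOF OF PROPOSITION 4.1.** For a $G$-valued function $u$, let $P_u$ be the law with density $g(x)f(y\mid x,u(x))$, and write $P_j=P_{\theta_j}$. Each $W_i$ has law $P_\theta$, so
$$Eh_{j,A}(W_i)=P_\theta(A)-P_j(A).$$
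Define
$$D(j)=\max_{A\in\mathcal A}|P_\theta(A)-P_j(A)|,\qquad
\Delta=\max_{j,A}\Big|\frac1n\sum_{i=1}^n\{h_{j,A}(W_i)-Eh_{j,A}(W_i)\}\Big|.$$
Then $|\hat D(j)-D(j)|\le\Delta$ for every $j$. As $\hat\jmath$ minimizes $\hat D$, it follows that $D(\hat\jmath)\le D(j)+2\Delta$.

For $k<m$, the set $A_{km}$ is where the density of $P_k$ exceeds that of $P_m$, because the factor $g$ cancels. The distance between any two candidates is therefore attained on $\mathcal A$. Hence, for every $j$,
$$\tfrac12\|P_{\hat\jmath}-P_j\|\le D(\hat\jmath)+D(j)\le2D(j)+2\Delta\le\|P_j-P_\theta\|+2\Delta.$$
The triangle inequality gives $\|P_{\hat\jmath}-P_\theta\|\le3\|P_j-P_\theta\|+4\Delta$. By (A2) and (A4), the distance $\|P_u-P_\theta\|$ lies between $c_1g_0\|u-\theta\|$ and $c_2g_1\|u-\theta\|$. Therefore
$$c_1g_0\|\hat\theta_n-\theta\|\le3c_2g_1\min_j\|\theta_j-\theta\|+4\Delta.\tag{A.1}$$

Since $|h_{j,A}|\le1$, Proposition 2.1 applies to $Z_i=\pm\frac12\{h_{j,A}(W_i)-Eh_{j,A}(W_i)\}$. There are at most $N^3$ choices of the sign, $j$ and $A$. Thus $P(\Delta>2z)\le N^3e^{-nz^2/(4L)}$. In terms of $V=n\Delta^2/(16L)-3\log N$, this says
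$$P(V>t)\le e^{-t},\qquad t\ge0.$$
Together with (A.1), this proves (4.1). It also gives $EV\le1$, so that
$$E\Delta\le(E\Delta^2)^{1/2}\le4\{L(3\log N+1)/n\}^{1/2}.$$
Taking expectations in (A.1) proves the risk bound. ∎

**PROOF OF COROLLARY 4.1.** In Proposition 4.1 we have $\min_j\|\theta_j-\theta\|\le Ca_n$ and $\log N\ge\log2$. The first assertion is the risk bound, and the second is (4.1) with $t=\log N$. The third follows from the first by Markov's inequality. ∎

**PROOF OF PROPOSITION 2.2.** Divide $[0,1]^m$ into cubes $Q$ of side $\eta$. Let $\pi$ be the Taylor polynomial of $u$ of degree $p$ at the center of $Q$. For $0\le[s]\le p$,
$$\sup_Q|(u-\pi)^{(s)}|\le CH\eta^{q-[s]},\qquad \sup_Q|\pi^{(s)}|\le C\eta^{-[s]-m}\int_Q|\pi|.$$
The first bound is Taylor's formula. The second follows by scaling from the equivalence of norms on polynomials of degree at most $p$. The first bound with $s=0$ gives $\int_Q|\pi|\le\int_Q|u|+CH\eta^{q+m}$. Hence
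$$\sup_Q|u^{(s)}|\le C\eta^{-[s]}\Big(H\eta^q+\eta^{-m}\int_Q|u|\Big).$$
Multiply by $\eta^m$ and sum over $Q$ to obtain the first assertion. Take $\eta=1$ for the second. ∎

**PROOF OF PROPOSITION 3.1.** By Proposition 2.2, after rescaling the interval in the case of the $u_j$, all derivatives of the components up to order $p$ are uniformly bounded. Those of order less than $p$ are then uniformly Lipschitz. The chain and product rules give the last assertion of the proposition. Also, the $u_j$ are uniformly Hölder of order $\min(q,1)$.

We use the following theorem of Kolmogorov and Tikhomirov (1959). Consider a class of functions on a cube in $R^m$ whose derivatives up to order $p$ are uniformly bounded, those of order $p$ being uniformly $\alpha$-Hölder. For $0<a\le1$, the class has an $a$-dense subset in sup-norm whose cardinality has logarithm at most $Ca^{-m/q}$.

Choose such a subset of each component class, with $a=\rho_n$. Choose also a $\tau_n$-dense subset of the unit sphere with at most $(3/\tau_n)^d$ points, where
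$$\tau_n=\min\{n^{-1/2},\,n^{-1/(2q+r)}\}.$$
Let $\Theta^n$ consist of the members of $\Theta$ whose components and directions come from these sets. There are boundedly many choices of $K_1$, $K_2$ and the $I_j$, and $\tau_n\ge1/n$. Hence
$$\log N\le C(\rho_n^{-r/q}+\log n)\le Cn^{r/(2q+r)}=Cn\rho_n^2.$$
Since $\tau_n^{\min(q,1)}\le\rho_n$, moving the components and directions of $\theta$ to their nearest neighbors changes each summand or factor by at most $C\rho_n$. There are at most $D_1+D_2$ of these, all uniformly bounded. Their sum or product therefore changes by at most $C\rho_n$. ∎

**PROOF OF COROLLARY 4.2.** For $s=0$, insert (3.1) in Proposition 4.1, taking $t=n\rho_n^2=n^{r/(2q+r)}$ for the probability bound.

For general $s$, both $\hat\theta_n$ and $\theta$ belong to $\Theta$. By the last assertion of Proposition 3.1, we may apply Proposition 2.2 to their difference. With $1/\eta=\lceil n^{1/(2q+r)}\rceil$, it gives
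$$\|\hat\theta_n^{(s)}-\theta^{(s)}\|\le Cn^{[s]/(2q+r)}\big(\rho_n+\|\hat\theta_n-\theta\|\big).$$
Both bounds now follow from the case $s=0$. The probability bounds are summable in $n$, so the Borel–Cantelli lemma gives the almost sure statement. ∎
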